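\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Model}{\mathsf{Model}}
\newcommand{\RModel}{\overline{\mathsf{Model}}}
\newcommand{\Setup}{\mathsf{Setup}}
\newcommand{\Wat}{\mathsf{Wat}}
\newcommand{\Detect}{\mathsf{Detect}}
\newcommand{\Ideal}{\mathsf{Ideal}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\prompt}{\textsc{prompt}}
\newcommand{\done}{\texttt{done}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Undetectable Watermarks by Counting Marked Substrings}
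\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christ, Gunn and Zamir proved that if one-way functions exist, then every language
model has a sound and undetectable watermark, which the key holder can find in any
$L$ consecutive output tokens with enough empirical entropy. They need
$O(\lambda\sqrt L)$ bits, where $\lambda$ is the security parameter.

We give a one-page proof of this theorem, using a different scheme. A pseudorandom
function marks a small fraction of all strings. The generator builds its response
out of marked strings by rejection sampling, and the detector counts the marked
substrings of its input. The analysis uses only independence and union bounds. It
also shows that the factor $\sqrt L$ is unnecessary: $O(\lambda)$ bits suffice,
and so do any $\omega(\log\lambda)$ bits. Generation runs in worst-case polynomial
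time, but is slower than in the original scheme.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

The provider of a language model may wish to recognize the model's writing later
on, without making that writing any worse. Christ, Gunn and Zamir~\cite{CGZ}
showed that this is possible. They equip an arbitrary model with a secret-key
watermark that gives three guarantees.
\begin{enumerate}
\item (Undetectability) An efficient user who lacks the key cannot tell the
watermarked model from the original, however she chooses her prompts.
\item (Completeness) The key holder recognizes every contiguous piece of a
response whose generation involved enough randomness. The prompt is not needed
for this.
\item (Soundness) A text written without reference to the key is almost never
flagged.
\end{enumerate}

Their proof encodes tokens as bits and correlates each bit with a pseudorandom
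real number. The numbers are derived from a seed, which is read off earlier text
and renewed as the response grows. The detector adds up logarithmic scores. To
analyze the sum, they compute its distribution conditioned on the output and apply
upper and lower tail bounds for sums of exponential variables. On $L$ bits the sum
fluctuates by about $\sqrt L$, which is why the entropy they need grows with $L$.

We prove the same theorem without any of these steps. Call a string \emph{marked}
if a pseudorandom function maps it to zero, and make marks so rare that an
ordinary text is unlikely to have even one marked substring. The generator writes
its response in blocks, ending each block once it has accumulated a set amount of
entropy, and redraws each block until it is marked. The detector looks for several
distinct marked substrings. Soundness is then a union bound, undetectability is a
birthday bound, and completeness says that a substring with a lot of entropy must
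span many blocks. Whole responses and substrings are handled by the same argument.

The resulting entropy requirement is independent of $L$. This answers a question
from \cite[Section~7]{CGZ}, which asks whether a sound and efficient scheme can
work with less than $\lambda\sqrt L$ bits. We pay for the simplicity in running
time. The scheme of \cite{CGZ} calls the model once per token, while ours draws
polynomially many candidates per block and is not intended for practical use. Our
algorithms also use the polynomial bound on the length of a response as a parameter.

\subsection{Related Work}

\paragraph{Rejection sampling.}
The closest earlier construction is the warm-up in \cite[Section~3]{CGZ}. It
redraws an entire high-entropy response until a pseudorandom function vanishes on
it. That scheme has an inverse-polynomial false-positive rate, is efficient only
in expectation, and does not detect substrings. Ours can be viewed as a blockwise
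version that repairs all three defects. The idea of ending a block according to
its empirical entropy is also from \cite{CGZ}, where such blocks serve as seeds.

Fairoze et al.~\cite{FGJ} embed a signature by rejection sampling on blocks of
fixed length, assuming that each block has high min-entropy. Giboulot and
Furon~\cite{GF} and Bahri and Wieting~\cite{BW} choose among several sampled
chunks according to a keyed score. Our contribution is to combine blocks cut by
entropy with marks that are rare enough for the detector to ignore where the
blocks begin and end.

\paragraph{Steganography.}
Sampling until a pseudorandom function takes a desired value goes back at least to
Hopper, Langford and von Ahn~\cite{HLvA}. Dedi\'c et al.~\cite{DIRR} analyze a
stateless version for channels of high min-entropy. We sometimes let a private
coin stand in for the pseudorandom function. This device is adapted from their
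stateful system, where it is applied to repeated samples.

\paragraph{Token-by-token watermarks.}
Early schemes of this type are due to Aaronson~\cite{Aar} and Kirchenbauer et
al.~\cite{KGW}. The scheme of \cite{CGZ} is the one presented in the course
notes~\cite{Vai}, and is used with the bound $\lambda\sqrt L$ in~\cite{CHS}. We
know of no simpler proof of its guarantees in the literature.
Lattimore~\cite{Lat} gives a detector for Aaronson's scheme that is nearly optimal
when next-token distributions are i.i.d. Watermarks based on pseudorandom
codes~\cite{CG,GM,MMP} tolerate many more edits than ours, but they need a
constant rate of entropy and rely on more specific hardness assumptions.

\subsection{Organization of the Paper}
Section~\ref{sec:model} recalls the definitions and states the theorems.
Section~\ref{sec:construction} contains the scheme and the whole proof.
Section~\ref{sec:entropy}, which the proof does not depend on, examines other
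choices of parameters. Section~\ref{sec:open} lists two remaining questions.

\section{Modeling the Problem}\label{sec:model}

The definitions in this section are those of \cite{CGZ}.

\subsection{Preliminaries}
Logarithms are in base $2$. A function of the security parameter $\lambda$ is
\emph{negligible} if it is $\lambda^{-\omega(1)}$. We write $xz$ for concatenation
and $x[i:j]$ for $(x_i,\dots,x_j)$. Substrings are contiguous and nonempty.
Efficient adversaries may be non-uniform, so that a reduction can contain a fixed
text or prompt.

A \emph{pseudorandom function} (PRF) is a polynomial-time computable family
$\{F_\sk\}_{\sk\in\{0,1\}^\lambda}$ such that no efficient oracle algorithm
distinguishes $F_\sk$, for uniform $\sk$, from a uniformly random function with
the same domain and range, except with negligible advantage. We use one external
result: if one-way functions exist, then PRFs exist for all polynomially bounded
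input and output lengths~\cite{GGM,HILL}.

\subsection{Language Models and Empirical Entropy}
A \emph{model} over a token set $\calT$ is a deterministic polynomial-time
algorithm. Given a prompt and the tokens $x$ written so far, it lists a
probability distribution $\Model(\prompt,x)$ on $\calT$. In particular
$|\calT|\le\poly(\lambda)$. The \emph{response} $\RModel(\prompt)$ is obtained by
sampling tokens from these distributions, one after another, up to and including a
special token $\done$. Prompts have polynomial length. As in \cite{CGZ}, responses
have polynomially bounded length, and we denote the bound by $n=n(\lambda)$.

With the prompt understood, the probability that the model continues $x$ with $z$ is
\[
  P(z\mid x):=\prod_{t=1}^{|z|}\Model\big(\prompt,\;x\,z_1\cdots z_{t-1}\big)(z_t).
\]

\begin{definition}
The \emph{empirical entropy} of the substring $x[i:j]$ of a response $x$ is
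$-\log P\big(x[i:j]\;\big|\;x[1:i-1]\big)$.
\end{definition}

Empirical entropy is a sum of nonnegative terms, one for each token. It is always
measured with respect to the original model.

\subsection{Watermarks}
A \emph{watermarking scheme} consists of three algorithms. $\Setup(1^\lambda)$
samples a key $\sk$, the randomized algorithm $\Wat_\sk(\prompt)$ produces a
response, and $\Detect_\sk(x)$ returns $\true$ or $\false$. All probabilities in
the next three definitions include the choice of $\sk$.

\begin{definition}
A scheme is \emph{sound} if, for each text $x$ of polynomial length, the
probability that $\Detect_\sk(x)=\true$ is negligible.
\end{definition}

\begin{definition}
A scheme is \emph{$b(L)$-substring-complete} if, for each prompt, the following
holds for $x\gets\Wat_\sk(\prompt)$ with all but negligible probability:
$\Detect_\sk(y)=\true$ for every substring $y$ of $x$ whose empirical entropy is
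at least $b(|y|)$. It is \emph{$b(L)$-complete} if this is required only for $y=x$.
\end{definition}

\begin{definition}
A scheme is \emph{undetectable} if no efficient algorithm, making adaptive
queries, distinguishes the oracles $(\Model,\Wat_\sk)$ from the oracles
$(\Model,\RModel)$ with non-negligible advantage.
\end{definition}

\subsection{Statement of the Theorems}
Our scheme has two parameters: the entropy $h$ of a block, and the number $k$ of
marks that the detector asks for. Both are efficiently computable integer
functions of $\lambda$ with values in $[1,\lambda]$.

\begin{theorem}\label{thm:main}
Assume that one-way functions exist, and let $h=\omega(\log\lambda)$ and
$k=\omega(1)$. Every model has a watermarking scheme that runs in worst-case
polynomial time and is undetectable, sound, and $2h(k+1)$-substring-complete.
\end{theorem}

The choice $h=k=\lfloor\sqrt\lambda\rfloor$ gives
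$2h(k+1)\le4\lambda\le4\lambda\sqrt L$. A response is a substring of itself, so we
obtain both main theorems of Christ, Gunn and Zamir.

\begin{theorem}[{\cite[Theorems 1 and 2]{CGZ}}]\label{thm:cgz}
Assume that one-way functions exist. Every model has an efficient watermarking
scheme that is undetectable, sound, $O(\lambda\sqrt L)$-complete and
$O(\lambda\sqrt L)$-substring-complete.
\end{theorem}

These statements ask for negligible errors. Apart from the advantage against the
PRF, the analysis in \cite{CGZ} gives exponentially small errors.
Proposition~\ref{prop:exp} shows that our scheme matches this as well.

\section{Constructing the Watermark}\label{sec:construction}

\subsection{Overview of the Construction}
Suppose that each string is marked independently with probability $1/N$. A text of
length $n$ has at most $n^2$ substrings, so for $N\gg n^2$ it will rarely contain
a mark. On the other hand, $N$ is only polynomial, so the generator can find a
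marked continuation by trying about $N$ of them. One mark is weak evidence,
because it occurs by chance with inverse-polynomial probability. We therefore ask
for $k$ of them.

Rejection sampling leaves the distribution unchanged if the decision to accept is
independent of the candidate. This will be the case as long as we never look up
the mark of the same string twice. To ensure that, we extend each candidate until
its probability drops to $2^{-h}$ or below, which makes a repetition negligibly
likely. If a candidate reaches $\done$ before that point, we decide on it with a
private coin of the same bias. Only the last block of a response can be of this kind.

\subsection{The Scheme}
Let $N$ be the smallest power of two that is at least $\lambda n^2$, and let
$m:=hN$. $\Setup$ samples the key of a PRF $F_\sk$ that maps strings of at most
$n$ tokens, encoded injectively as bit strings, to $\{0,\dots,N-1\}$. A string $z$
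is \emph{marked} if $F_\sk(z)=0$.

To draw a \emph{candidate} $z$ after $x$, continue $x$ by sampling tokens from the
model, and stop as soon as $P(z\mid x)\le2^{-h}$ or $z$ ends with $\done$. The
candidate is \emph{full} if $P(z\mid x)\le2^{-h}$.

\begin{algorithm}[ht]
\caption{The generator $\Wat_\sk$}\label{alg:wat}
\KwData{A prompt and the key $\sk$}
\KwResult{A response $x$}
$x\gets()$\;
\While{$x$ does not end with $\done$}{
  \Repeat{$a=0$, or $m$ candidates have been drawn after this $x$}{
    draw a candidate $z$ after $x$\;
    \leIf{$z$ is full}{$a\gets F_\sk(z)$}{draw $a$ uniformly from $\{0,\dots,N-1\}$}
  }
  $x\gets xz$\;
}
\Return{$x$}\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{The detector $\Detect_\sk$}\label{alg:detect}
\KwData{A text $x_1,\dots,x_L$ and the key $\sk$}
\KwResult{$\true$ or $\false$}
\For{$i=1,\dots,L$}{
  \lIf{$x[i:\min(i+n-1,L)]$ has at least $k$ distinct marked substrings}{\Return{$\true$}}
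}
\Return{$\false$}\;
\end{algorithm}

We call $a$ the \emph{label} of the candidate. A pass through the outer loop of
Algorithm~\ref{alg:wat} is a \emph{round}, and the candidate it appends is a
\emph{block}. A response takes at most $n$ rounds and hence at most $nm$
candidates. Both algorithms therefore run in worst-case polynomial time.

\subsection{Proof of Theorem~\ref{thm:main}}
Each of the three properties is defined by an experiment that runs in polynomial
time given oracle access to $F_\sk$. For completeness, this includes checking
every substring of the response against the entropy threshold. Replacing $F_\sk$
by a uniformly random function $\calO$ thus changes the relevant probabilities
only negligibly. From now on we analyze the resulting algorithms $\Wat^\calO$ and
$\Detect^\calO$.

Let $\Ideal$ be Algorithm~\ref{alg:wat} with \emph{every} label drawn uniformly
and independently. Say that a \emph{repeat} occurs if a full candidate is equal,
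as a string, to a candidate drawn earlier in the same or a previous query.

\begin{lemma}\label{lem:ideal}
\leavevmode
\begin{enumerate}
\item[(a)] For every prompt, $\Ideal(\prompt)$ and $\RModel(\prompt)$ have the
same distribution.
\item[(b)] Consider an algorithm that makes at most $q$ adaptive queries. Its
interactions with $\Wat^\calO$ and with $\Ideal$ can be coupled so that all
candidates and labels agree unless a repeat occurs. A repeat has probability at
most $(qnm)^2\,2^{-h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In a round of $\Ideal$, draw all $m$ candidates and all $m$ labels in advance.
The index of the chosen candidate depends only on the labels, so it is independent
of the candidates, which are i.i.d. The chosen block is therefore distributed as a
single candidate. Appending single candidates one after another is just running
the model.

(b) Sample the values of $\calO$ when they are first needed. Before the first
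repeat, every call to $\calO$ is on a new string and returns a fresh uniform
label, as in $\Ideal$. Up to that point we use the same coins in both interactions.

Now condition on everything that precedes the drawing of a candidate after $x$,
and fix an earlier candidate $w$. The new candidate equals $w$ with probability at
most $P(w\mid x)$, and in that case it is full only if $P(w\mid x)\le2^{-h}$. So
it is both full and equal to $w$ with probability at most $2^{-h}$. There are at
most $qnm$ candidates, and we take a union bound over pairs.
\end{proof}

The next three lemmas prove Theorem~\ref{thm:main}. Their bounds are negligible
because $h=\omega(\log\lambda)$ and $k=\omega(1)$.

\begin{lemma}[Soundness]\label{lem:sound}
$\Detect^\calO$ accepts a fixed text of length $L$ with probability at most
$L\lambda^{-k}$.
\end{lemma}

\begin{proof}
Each of the $L$ windows has at most $n^2$ distinct substrings, and any $k$
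distinct strings are all marked with probability $N^{-k}$. The probability of
acceptance is thus at most $L\,(n^2/N)^k\le L\lambda^{-k}$.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
Fix a prompt. Except with probability $\big((nm)^2+n+n|\calT|\big)\,2^{-h}$,
the detector $\Detect^\calO$ accepts every substring of $\Wat^\calO(\prompt)$
whose empirical entropy is at least $2h(k+1)$.
\end{lemma}

\begin{proof}
Use the coupling of Lemma~\ref{lem:ideal}(b) with $q=1$, and consider three events
in the run of $\Ideal$.
\begin{enumerate}
\item[(i)] A repeat occurs. This has probability at most $(nm)^2\,2^{-h}$.
\item[(ii)] Some round draws $m$ nonzero labels. This has probability at most
$n(1-1/N)^m\le ne^{-h}$.
\item[(iii)] Some token of the response has empirical entropy at least $h$. At
each position there are at most $|\calT|$ such tokens, each of probability at most
$2^{-h}$. By Lemma~\ref{lem:ideal}(a), the event has probability at most
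$n|\calT|\,2^{-h}$.
\end{enumerate}
Suppose that none of them happens. Then the two runs agree. The full blocks are
distinct because (i) fails, and they are marked because (ii) fails. Every block
has empirical entropy less than $2h$: its last token contributes less than $h$
because (iii) fails, and the preceding tokens contribute less than $h$ by the
stopping rule.

A substring $y$ of empirical entropy at least $2h(k+1)$ must therefore meet at
least $k+2$ blocks. Discard the first and the last of these. The remaining blocks
lie inside $y$, and they are full since they do not end the response. So $y$ has
$k$ distinct marked substrings. As $|y|\le n$, the detector accepts.
\end{proof}

\begin{lemma}[Undetectability]\label{lem:undet}
An algorithm making at most $q$ queries distinguishes $(\Model,\Wat^\calO)$ from
$(\Model,\RModel)$ with advantage at most $(qnm)^2\,2^{-h}$.
\end{lemma}

\begin{proof}
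The oracle $\Model$ is the same fixed function in both cases. By
Lemma~\ref{lem:ideal}(a) we may replace $\RModel$ with $\Ideal$, and
Lemma~\ref{lem:ideal}(b) then gives the bound.
\end{proof}

\section{How Much Entropy Is Needed}\label{sec:entropy}

With $h=k=\lfloor\sqrt\lambda\rfloor$, the errors in
Lemmas~\ref{lem:sound}--\ref{lem:undet} are $2^{-\Omega(\sqrt\lambda)}$. Larger
parameters make them exponentially small and still give Theorem~\ref{thm:cgz}. The
reason is that a short substring almost never has $\lambda\sqrt L$ bits of entropy.

\begin{proposition}\label{prop:exp}
Let $h=\lambda$ and $k=\lceil\lambda/\log\lambda\rceil$. The scheme is
undetectable, sound and $O(\lambda\sqrt L)$-substring-complete. Apart from the
advantage against the PRF, all three errors are at most
$\poly(\lambda)\,2^{-\lambda}$.
\end{proposition}

\begin{proof}
Since $\lambda^{-k}\le2^{-\lambda}$, Lemmas~\ref{lem:sound} and~\ref{lem:undet}
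give two of the three claims. For completeness, add a fourth event to the proof of
Lemma~\ref{lem:complete}: some substring, of some length $L$, has empirical
entropy at least $L\log|\calT|+\lambda$. There are $|\calT|^L$ strings of length
$L$ and at most $n^2$ choices of position and length. By Lemma~\ref{lem:ideal}(a),
this event has probability at most $n^2\,2^{-\lambda}$.

Suppose that it does not happen. Let $C\ge2$ be an integer, and consider a
substring of length $L$ and empirical entropy at least
$b(L):=C\lambda\lceil\sqrt L\rceil$. Then
$L\log|\calT|+\lambda>2\lambda\sqrt L\ge\lambda\sqrt L+\lambda$, so
$\sqrt L>\lambda/\log|\calT|$. The entropy of the substring thus exceeds
$C\lambda^2/\log|\calT|$. Since $\log|\calT|=O(\log\lambda)$, this is at least
$2\lambda(k+1)$ for a large enough constant $C$, and the proof of
Lemma~\ref{lem:complete} shows that the substring is accepted.
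\end{proof}

If negligible errors are all we want, then Theorem~\ref{thm:main} determines the
necessary amount of entropy. The lower bound below is a simple instance of the
phenomenon studied in \cite[Section~5]{CGZ}.

\begin{proposition}\label{prop:tight}
Assume that one-way functions exist. For every efficiently computable integer
function $b=\omega(\log\lambda)$, every model has an efficient scheme that is
undetectable, sound and $b$-substring-complete. For every constant $c>0$, some
model has no scheme that is undetectable, sound and $(c\log\lambda)$-complete.
\end{proposition}

\begin{proof}
For the first claim we may assume $b\le\lambda$. For large $\lambda$, take
$k=\lfloor\sqrt{b/\log\lambda}\rfloor$ and $h=\lfloor b/(2k+2)\rfloor$. Then
$k=\omega(1)$, $h=\omega(\log\lambda)$ and $2h(k+1)\le b$, so
Theorem~\ref{thm:main} applies.

For the second, let the model write $\lceil c\log\lambda\rceil$ uniform bits
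followed by $\done$. It has polynomially many responses, each of empirical entropy
at least $c\log\lambda$. With all but negligible probability, an undetectable
generator outputs one of them, and by a union bound a sound detector rejects all
of them. So completeness fails.
\end{proof}

\section{Open Problems}\label{sec:open}

Our scheme removes the dependence on $L$ at the cost of up to $m=O(h\lambda n^2)$
candidates per block, whereas \cite{CGZ} uses a single call to the model per
token. Is there an undetectable scheme for all models that has both advantages?

We obtain either $O(\lambda)$ bits of entropy with errors
$2^{-\Omega(\sqrt\lambda)}$, or $O(\lambda^2/\log\lambda)$ bits with errors
$2^{-\Omega(\lambda)}$. Is there an equally short argument that gives $O(\lambda)$
bits with exponentially small errors?

\end{document}
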